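# The Computational Price of Compression by Bi-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A bi-clustering of a matrix yields a description of it: name the group of each row and column, then encode each block using its own symbol frequencies. We ask how closely a polynomial time algorithm can match the best such description on every input. We present a deterministic, parameter-free code that, for every $m\times n$ matrix over a fixed alphabet and all $K,L$, exceeds the entropy of the best $K\times L$ bi-clustering by only $\tilde O(\min(K,L)(m+n))$ bits. No generative model is assumed. We complement this with a matching lower bound. Under the planted clique conjecture, for $n\times n$ matrices and $K=L=\lceil n^\alpha\rceil$ with $0<\alpha<1/2$, no polynomial time encoder achieves an excess of $Kn^{1-\epsilon}$ bits. In this range exhaustive search pays $O(\log n)$ bits per row, while efficient compression pays about $K$. We also show that, for all fixed $K,L\ge2$, the optimal bi-clustering cost is NP-hard to approximate within an additive $(mn)^{1-\delta}$, even without missing entries. This settles both conjectures of Wulff, Urner and Ben-David.

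## 1. Introduction

Bi-clustering groups the rows and the columns of a matrix so that the resulting blocks are nearly homogeneous. A common justification for the task is the minimum description length (MDL) principle: homogeneous blocks are cheap to encode, so a good grouping is one that compresses the data.

Wulff, Urner and Ben-David (2013) observed that the MDL methods for bi-clustering come with neither approximation guarantees nor hardness proofs, and that they need not produce a short description of the particular matrix at hand. They introduced the monochromatic cost, which corresponds to an actual encoding, and approximated it for fixed numbers of groups. Their guarantee allows $\epsilon mn$ additional errors, whereas the grouping itself takes only $O(m+n)$ bits to write down. This leaves a basic question open: how many bits must an efficient algorithm lose, on an arbitrary matrix, compared with the best bi-clustering?

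We answer this question with three results.

First, the best bi-clustering cannot be found to anything near the required accuracy. For all fixed $K,L\ge 2$, both the number of monochromatic errors and the entropy cost are NP-hard to approximate within an additive $(mn)^{1-\delta}$ (Theorem 4.1).

Second, its description length can nevertheless be matched. A single polynomial time code loses only $\tilde O(\min(K,L)(m+n))$ bits, simultaneously for all matrices and all $K,L$ (Theorem 5.1). The code avoids the hardness result because it never outputs a partition.

Third, the linear dependence on the number of groups is optimal for up to $\sqrt n$ groups, assuming the standard planted clique conjecture (Theorem 6.1). For $n\times n$ matrices with $n^\alpha$ groups and $\alpha\le1/2$, the optimal loss therefore has exponent $1$ in unbounded time and exponent $1+\alpha$ in polynomial time.

## 2. Related Work

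Description length objectives for block structure were proposed by Chakrabarti et al. (2004) and, for networks, by Peixoto (2013), among others. They are optimized heuristically. For fully observed binary matrices and fixed $K,L$, the monochromatic cost admits a $(1+\epsilon)$-approximation (Fomin et al., 2018; Ban et al., 2019). The resulting additive error can still be of order $\epsilon mn$.

Compression of data drawn from a stochastic block model was studied by Abbe (2016), Bhatt et al. (2020) and Montanari & Weiner (2023). Bhatt et al. already showed that compression need not recover the groups. These results concern a random source, whereas our guarantee holds for each individual matrix.

The closest worst-case results come from learning theory. Online matrix prediction (Hazan et al., 2012), applied to all entries, has regret of order $n^{3/2}$ for losses with bounded gradients. Greedy rank-constrained optimization (Shalev-Shwartz et al., 2011; Axiotis & Sviridenko, 2021) matches the best rank-$r$ model using a rank proportional to $r$ times a condition number. This suffices for a near-linear loss when all block frequencies are bounded away from zero. The condition number is unbounded for sparse or nearly monochromatic blocks, which are the blocks that bi-clustering looks for.

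Our algorithm follows the greedy outline and has no such dependence. Its updates resemble those of weak regularity (Frieze & Kannan, 1999) and multicalibration (Hébert-Johnson et al., 2018). Rounding singular vectors to rectangles follows Bilu & Linial (2006), and treating heavy rows separately is in the spirit of Feige & Ofek (2005).

For *estimating* a block model, Luo & Gao (2024) proved a gap between $\log K$ and $K$ for low-degree polynomial estimators. Our lower bound concerns compression and applies to all polynomial time encoders. It uses Gaussian and Hadamard transformations of planted clique (Ma & Wu, 2015; Brennan et al., 2018). Lemma 6.3 adapts the amplification method of Nagda & Raghavendra (2025), which builds on Hirahara & Shimizu (2024). The new step is a pair of signal distributions with matching low-degree moments and different compressibility.

NP-hardness was known with missing entries for a range of $K,L$ (Wulff et al., 2013). Without missing entries it was known for hypercube 2-segmentation, which is the binary case $K=2$, $L\ge4$ (Feige, 2014). Our reduction uses the incidence matrix gadget of Alon & Naor (2006) and a version of the Hadamard substitution of Roth & Viswanathan (2008) and Feige (2014).

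## 3. The Description Length of a Bi-Clustering

### 3.1. Formal Definition

Let $M\in D^{m\times n}$ for a finite alphabet $D$ with $|D|\ge2$, and put $N=m+n$. Logarithms are binary unless written $\ln$. For a real matrix $Y$ and a set $B$ of positions, $Y(B)$ is the sum of $Y$ over $B$. The spectral and Frobenius norms are $\|Y\|$ and $\|Y\|_F$.

A $K\times L$ bi-clustering $P$ partitions the rows into at most $K$ groups and the columns into at most $L$ groups. Let $\hat p_B$ be the empirical distribution of symbols in a block $B$, and let $H$ denote Shannon entropy. Define

$$\mathrm{Err}(M,P)=\sum_B|B|\big(1-\max_d\hat p_B(d)\big),\qquad \mathrm{Ent}(M,P)=\sum_B|B|\,H(\hat p_B).$$

Their minima over $P$ are $\mathrm{Err}_{K,L}(M)$ and $\mathrm{Ent}_{K,L}(M)$. The monochromatic cost is $\mathrm{Err}/mn$.

**Definition 3.1.** *A code is a family of injective maps $C:D^{m\times n}\to\{0,1\}^*$. Its redundancy at $(K,L)$ is $\max_M\big(|C(M)|-\mathrm{Ent}_{K,L}(M)\big)$.*

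Exhaustive search gives redundancy $m\log K+n\log L+O(|D|KL\log N)$: write down the best partition and its block frequencies, then apply arithmetic coding.

### 3.2. Relation to the Monochromatic Compression Scheme

By Fano's inequality and concavity, a partition with $e$ errors satisfies

$$\mathrm{Ent}(M,P)\le mn\,H(e/mn)+e\log(|D|-1)\le e\log\big(mn(|D|-1)\big)+2,$$

where $H(p)$ is the binary entropy. A code with small redundancy thus also competes with the encoding of Wulff et al., which lists the errors. Missing entries can be encoded by adding $\star$ to $D$.

## 4. NP-Hardness

**Theorem 4.1.** *Fix $K,L\ge2$ and $\delta>0$. On binary matrices without missing entries, each of $\mathrm{Err}_{K,L}$ and $\mathrm{Ent}_{K,L}$ is NP-hard to approximate within additive error $(mn)^{1-\delta}$.*

Let $\Psi_1(x)=|x|$ and $\Psi_2(x)=1-H((1+x)/2)$. Both are convex on $[-1,1]$ and satisfy $|\Psi(x)-\Psi(y)|\le2\sqrt{|x-y|}$. For a matrix $W$ with entries in $[-1,1]$, set

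$$\mathrm{val}_\Psi(W)=\max_P\sum_B|B|\,\Psi\big(W(B)/|B|\big).$$

For a $\pm1$ matrix, $\mathrm{Err}_{K,L}=(mn-\mathrm{val}_{\Psi_1})/2$ and $\mathrm{Ent}_{K,L}=mn-\mathrm{val}_{\Psi_2}$. We first show that binary matrices can simulate fractional entries.

**Lemma 4.2.** *Let $2\le q\le t$ be powers of two, and let $W\in[-1,1]^{a\times b}$ have entries that are multiples of $2/q$. In time $\mathrm{poly}(a,b,t)$ one can construct $M\in\{\pm1\}^{at\times bt}$ such that, for $\Psi\in\{\Psi_1,\Psi_2\}$,*

$$|\mathrm{val}_\Psi(M)-t^2\,\mathrm{val}_\Psi(W)|\le2KLab\sqrt q\,t^{7/4}.$$

*Proof.* Let $W'$ consist of $t$ copies of every row and column of $W$. For a fixed column partition, the objective is convex in the numbers of copies of each row placed in each group, since the perspective of a convex function is convex. Some optimum therefore keeps all copies of each row together. The same argument then applies to the columns. Hence $\mathrm{val}_\Psi(W')=t^2\,\mathrm{val}_\Psi(W)$.

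Fix an $\mathbb F_2$-linear surjection $\pi:\mathbb F_t\to\mathbb F_2^{\log q}$. For each entry $w$ of $W$, choose $g_w:\mathbb F_2^{\log q}\to\{\pm1\}$ with mean $w$, and replace the entry by the matrix $(g_w(\pi(xy)))_{x,y\in\mathbb F_t}$. This defines $M$.

By Fourier expansion, each such matrix is the constant $w$ plus a combination of fewer than $q$ matrices $(\chi(xy))_{x,y}$, with coefficients in $[-1,1]$. Here $\chi$ is a nontrivial additive character, so each of these matrices has orthogonal rows and norm $\sqrt t$. Every block $B$ therefore satisfies $|M(B)-W'(B)|\le abq\,t^{3/2}$. Its term in the objective changes by at most $2\sqrt{|B|\,abq\,t^{3/2}}\le2ab\sqrt q\,t^{7/4}$. ∎

*Proof of Theorem 4.1.* It suffices to produce matrices $W$, with $q$ polynomially bounded, whose value is NP-hard to determine up to an inverse polynomial gap. Lemma 4.2 multiplies the gap by $t^2$. For a large enough polynomial $t$, this dominates both the error in the lemma and $(abt^2)^{1-\delta}$. By transposition, assume $K\le L$.

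*The monochromatic cost.* Take a MaxCut instance $(V,E)$. The rows are $V$ and $K-2$ anchors, so $a=|V|+K-2$. Each edge gives a column with $+1$ at one endpoint, $-1$ at the other, and $0$ elsewhere. Each anchor gives $z=|E|+1$ columns with $+1$ at that anchor and $-1$ elsewhere.

By the triangle inequality, the objective is at most its value when every column forms its own group. In that case an edge column contributes $2$ if its endpoints are separated and $0$ otherwise. An anchor column contributes $a$ if its anchor is alone in its group and at most $a-2$ otherwise.

If some anchor is not alone, the objective is below $z(K-2)a$. Otherwise $V$ occupies at most two groups, and the objective is at most $z(K-2)a+2\,\mathrm{MaxCut}$. This bound is attained with $K$ column groups: one for each anchor, and two for the edges, according to the side of the $+1$ endpoint.

*The entropy cost.* Take an instance of positive 1-in-3 SAT (Schaefer, 1978) in which every variable occurs. Add two variables $y,y'$, and write each clause as $x_i+x_j+x_k-y-2y'=0$. Add $K-2$ further variables that occur in no equation. Call the system $Ax=0$, and let $a$ be its number of variables.

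A $0/1$ solution with $y=y'$ is constant on the constrained variables. A solution with $y\ne y'$ gives a satisfying assignment or its complement. Any partition into $K$ nonempty sets splits the constrained variables. Hence the formula is satisfiable exactly when the variables can be partitioned into $K$ nonempty sets $R$, each with $A\mathbf 1_R=0$.

Let $c=\mathrm{tr}(A^\top A)$ and $\Gamma=cI-A^\top A$, so that $0\preceq\Gamma\preceq cI$. Let $\Pi,\Pi'$ be the projections that average over the row groups and the column groups. Then

$$\sum_B\frac{\Gamma(B)^2}{|B|}=\|\Pi\Gamma\Pi'\|_F^2\le c\,\mathrm{tr}(\Pi\Gamma)=c^2\,\mathrm{rank}\,\Pi-c\sum_R\frac{\|A\mathbf 1_R\|^2}{|R|}.$$

If the formula is satisfiable, the maximum is $c^2K$, attained with $\Pi'=\Pi$. Otherwise it is at most $c^2K-1/a$.

Put $W=(2/q)\Gamma$. Since $\Psi_2(x)=x^2/(2\ln2)+O(x^4)$, the quantity $\mathrm{val}_{\Psi_2}(W)$ equals $2/(q^2\ln 2)$ times this maximum, up to $O(a^2c^4/q^4)$. A large enough polynomial $q$ preserves the gap. ∎

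**Discussion.** Wulff et al. conjectured that the monochromatic problem is NP-hard for all $K,L\ge2$ over finite domains, and that it remains so without missing entries. Theorem 4.1 proves both statements.

## 5. Compression Algorithm With Guarantees

**Theorem 5.1.** *There is a code, with a deterministic encoder and decoder running in time $\mathrm{poly}(m,n,|D|)$, such that for all $M$, $K$ and $L$,*

$$|C(M)|\le \mathrm{Ent}_{K,L}(M)+O\big(|D|\min(K,L)\,N\log^6N\big).$$

*More generally, let $p_{ij}$ be any distributions on $D$ such that, for each $d\in D$, the matrix $\big(\sqrt{p_{ij}(d)}\big)_{ij}$ has rank at most $r$. Then*

$$|C(M)|\le\sum_{i,j}\log\frac1{p_{ij}(M_{ij})}+O(|D|\,rN\log^6N).$$

The first statement follows from the second by taking the block frequencies as $p_{ij}$, with $r=\min(K,L)$.

### 5.1. Algorithm Overview

We handle each symbol separately. Fix $r$, let $X\in\{0,1\}^{m\times n}$ indicate where the symbol occurs, and define

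$$\ell(Q)=\sum_{i,j}\big(Q_{ij}-X_{ij}\ln Q_{ij}\big),$$

with $0\ln0=0$. Let $\ell^*\ge0$ be the infimum of $\ell$ over matrices in $[0,1]^{m\times n}$ whose entrywise square root has rank at most $r$.

The algorithm rests on two ideas. The first is that $\ell$ is strongly convex as a function of $\sqrt Q$, however small the entries are. It is not smooth, so a large gradient need not yield a large gain. The second idea is to measure gain per bit. We show that a large excess loss always yields an update with a large gain relative to the length of its description.

**State.** The state is a matrix $\varphi$ with entries in $\{\tau,2\tau,\dots,1\}$, where $\tau=N^{-3}$. We write $Q_{ij}=\varphi_{ij}^2$. For a set $B$ of positions, let

$$h(B)=\big(\sqrt{X(B)}-\sqrt{Q(B)}\big)^2.$$

If $h(B)\le y$, then

$$|X(B)-Q(B)|\le2\sqrt{y\,Q(B)}+y\qquad\text{and}\qquad X(B)\le2Q(B)+2y.\tag{1}$$

**Update.** To update a nonempty set $B$, let $a$ be the least positive multiple of $\tau$ that is at least $\sqrt{X(B)/Q(B)}$. Multiply $\varphi$ by $a$ on $B$, round up to multiples of $\tau$, and cap the entries at $1$. The number $a$ takes $O(\log N)$ bits.

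**Candidates.** From $\varphi$ alone, compute a rational matrix $A$ of rank at most $r$ that minimizes $\|A-\varphi\|_F^2$ up to an additive $1$. A singular value decomposition to polynomial precision does this deterministically. Let $z_{ij}=A_{ij}/\varphi_{ij}-1$ and $\Lambda=10\lceil\log N\rceil$. For a parameter $\rho\ge1$, put

$$E=\{(i,j):|z_{ij}|\le\Lambda,\ Q_{ij}\ge\rho/N\},\qquad E_s=E\cap\{Q\le s\}.$$

Let $Y_s$ equal $X-Q$ on $E_s$ and zero elsewhere. The candidate sets and their *prices* are as follows.

1. The complement $\bar E$, and the sets $E\cap\{z>t\}$ and $E\cap\{z<-t\}$ for $t\ge0$, have price $1$.
2. For each value $s$ taken by $Q$ on $E$, compute nonzero vectors with $u^\top Y_sv\ge\frac12\|Y_s\|\|u\|\|v\|$. Let $S$ range over the nonempty sets $\{i:u_i>t\}$ and $\{i:u_i<-t\}$ with $t\ge0$. Let $T$ range likewise for $v$. The sets $E_s\cap(S\times T)$, $E_s\cap(S\times[n])$ and $E_s\cap([m]\times T)$ have prices $|S|+|T|$, $|S|$ and $|T|$, respectively.

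There are polynomially many candidates. A candidate is *profitable* if $h(B)>\rho\cdot\mathrm{price}(B)$.

The decoder knows the current $\varphi$ and can recompute $A$. An update is thus specified by $\rho$, the type of the set, the index of its threshold, the lists $S$ and $T$ where used, and $a$. This takes $O(\mathrm{price}(B)\log N)$ bits.

Let $R=c_0\,rN\log^4N$, where $c_0\ge1$ is the absolute constant in Lemma 5.4.

> **Algorithm 1: Fitting one symbol**
>
> 1. Input: $X$ and $r$.
> 2. Set $\varphi$ to the all-ones matrix. Let $\rho_0$ be the least power of two that is at least $mn$.
> 3. For $\rho=\rho_0,\rho_0/2,\dots,1$: while a profitable candidate exists, update it and record the update.
> 4. Return the longest prefix of the record whose total price is at most $4R(1+\log\rho_0)+N$.

### 5.2. Algorithm Analysis

**Claim 5.2.** *Updating $B$ decreases $\ell$ by at least $h(B)-1/2$.*

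*Proof.* Write $x=X(B)$ and $\mu=Q(B)$. Multiplying $\varphi$ by exactly $\sqrt{x/\mu}$ decreases $\ell$ by $\mu-x+x\ln(x/\mu)$. This is at least $h(B)$, because $x\ln(x/\mu)\ge2x-2\sqrt{x\mu}$. Capping at $1$ does not increase $\ell$. The two roundings raise each entry of $\varphi$ by at most $2\tau$, so they raise $\ell$ by at most $4\tau mn\le1/2$. ∎

A profitable update therefore gains at least $\rho\cdot\mathrm{price}(B)/2\ge1/2$. Initially $\ell=mn$, so there are at most $2mn$ updates, and the algorithm runs in polynomial time.

**Lemma 5.3.** *If no candidate is profitable, then $\|Y_s\|=O(\sqrt{\rho Ns}\,\log N)$ for all $s\in(0,1]$.*

*Proof.* It suffices to consider the values $s$ taken by $Q$ on $E$. These satisfy $Ns\ge\rho$. Take $S,T$ as in the candidate list, and set $B=E_s\cap(S\times T)$ and $w=\sqrt{\rho Ns|S||T|}$. We claim that

$$|Y_s(S\times T)|\le4w.\tag{2}$$

By symmetry assume $|S|\le|T|$. We have $h(B)\le\min(\rho N,2\rho|T|)$ and $Q(B)\le s|S||T|$. By (1), $|Y_s(S\times T)|\le2w+2\rho|T|$.

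Suppose (2) fails. Then $w<\rho|T|$. Since $w^2=\rho|T|\cdot Ns|S|$, it follows that $w>Ns|S|$. Thus $|X(B)-Q(B)|>4Ns|S|>Q(B)$, which forces $X(B)>4Ns|S|$. The strip $B'=E_s\cap(S\times[n])$ then has $X(B')>4Ns|S|$ and $Q(B')\le Ns|S|$. So $h(B')>Ns|S|\ge\rho|S|$, and the strip is profitable. This contradiction proves (2).

Write $u=\int_0^\infty(\mathbf 1_{u>t}-\mathbf 1_{u<-t})\,dt$, and similarly for $v$. If $u_{(1)}\ge u_{(2)}\ge\cdots$ are the positive entries of $u$, then

$$\int_0^\infty\sqrt{|\{i:u_i>t\}|}\,dt=\sum_iu_{(i)}\big(\sqrt i-\sqrt{i-1}\big)\le\|u\|\sqrt{1+\ln N}.$$

The same bound holds for the negative entries. Integrating (2) gives $u^\top Y_sv\le16\sqrt{\rho Ns}\,(1+\ln N)\|u\|\|v\|$. ∎

**Lemma 5.4.** *For a suitable absolute constant $c_0$, if no candidate is profitable, then $\ell(Q)\le\ell^*+\rho R$.*

*Proof.* Let $\psi\in[0,1]^{m\times n}$ have rank at most $r$, and let $Q^*$ be its entrywise square. We may assume $\ell(Q^*)<\infty$. Put $\sigma=\|\psi-\varphi\|_F$ and $F=\|A-\varphi\|_F$. By the choice of $A$, we have $F^2\le\sigma^2+1$ and $\|\psi-A\|_F\le2\sigma+1$.

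Dropping indices, each position contributes $\varphi^2-\psi^2+2X\ln(\psi/\varphi)$ to $\ell(Q)-\ell(Q^*)$. On $E$, the inequality $\ln y\le y-1$ bounds this by

$$2\,\frac{X-Q}{\varphi}\,(\psi-\varphi)-(\psi-\varphi)^2.$$

On $\bar E$, we use $\psi/\varphi\le N^3$ and $(\psi-\varphi)^2\le\psi^2+\varphi^2$ to bound it by

$$2Q+6X\ln N-(\psi-\varphi)^2.$$

Let $G$ equal $(X-Q)/\varphi$ on $E$ and zero elsewhere. Summing over all positions gives

$$\ell(Q)-\ell(Q^*)\le\big[2Q(\bar E)+6X(\bar E)\ln N\big]+2\langle G,A-\varphi\rangle+2\langle G,\psi-A\rangle-\sigma^2.\tag{3}$$

*The first term.* Since $\sum z_{ij}^2Q_{ij}=F^2$, we have $Q(\bar E)\le F^2/\Lambda^2+\rho N$. By (1), $X(\bar E)\le2Q(\bar E)+2\rho$. Also $2+12\ln N\le\Lambda^2/4$. The bracket is therefore at most $\sigma^2/4+O(\rho N\log N)$.

*The second term.* We have

$$\langle G,A-\varphi\rangle=\sum_E(X-Q)z=\int_0^\Lambda\Big[(X-Q)(E\cap\{z>t\})-(X-Q)(E\cap\{z<-t\})\Big]dt.$$

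Each set in the integrand has $h\le\rho$ and $Q$-mass at most $\min(N^2,F^2/t^2)$. Moreover $\int_0^\Lambda\min(N,F/t)\,dt\le1+F\ln(N\Lambda)$. By (1),

$$\langle G,A-\varphi\rangle=O\big(\sqrt\rho\,(\sigma+1)\log N+\rho\log N\big).$$

*The third term.* On $E$ we have $Q\ge1/N$ and $Q^{-1/2}=1+\frac12\int_Q^1s^{-3/2}ds$. Hence

$$G=Y_1+\frac12\int_{1/N}^1s^{-3/2}\,Y_s\,ds.$$

Lemma 5.3 gives $\|G\|=O(\sqrt{\rho N}\log^2N)$. The matrix $\psi-A$ has rank at most $2r$, so $\langle G,\psi-A\rangle\le\|G\|\sqrt{2r}\,(2\sigma+1)$.

Substituting the three bounds into (3),

$$\ell(Q)-\ell(Q^*)\le O\big(\sqrt{\rho rN}\log^2N\big)(\sigma+1)-\tfrac34\sigma^2+O(\rho N\log N).$$

The maximum of the right side over $\sigma$ is $O(\rho rN\log^4N)$. ∎

*Proof of Theorem 5.1.* By Lemma 5.4, the last phase of Algorithm 1 ends with $\ell\le\ell^*+R$. Consider the shortest prefix of the record that achieves this inequality.

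Phase $\rho$ starts with $\ell\le\ell^*+2\rho R$. For the first phase this holds because $\rho_0\ge mn$, and for later phases by Lemma 5.4. Until the last update of our prefix, $\ell$ stays above $\ell^*$, and each unit of price gains at least $\rho/2$. Apart from that last update, the prefix thus has price at most $4R$ in each phase. The last update has price at most $N$.

The returned prefix is therefore at least as long as this one. It takes $O(rN\log^6N)$ bits and describes a matrix $Q$ with $\ell(Q)\le\ell^*+R$.

Run the algorithm for each symbol $d$, with loss $\ell_d$, to obtain $Q^d$. Set $q_{ij}(d)=Q^d_{ij}/\sum_{d'}Q^{d'}_{ij}$. Applying $\ln y\le y-1$ to the denominator,

$$\sum_{i,j}\ln\frac1{q_{ij}(M_{ij})}\le\sum_d\ell_d(Q^d)-mn\le\sum_d\ell_d\big(p(d)\big)-mn+|D|R=\sum_{i,j}\ln\frac1{p_{ij}(M_{ij})}+|D|R.$$

The encoder sends $r$, the $|D|$ records, and an arithmetic encoding of $M$ under the rational probabilities $q_{ij}$. Arithmetic coding loses at most two bits. The encoder tries every $r\le\min(m,n)$ and keeps the shortest result. ∎

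### 5.3. Symmetric Version

The same guarantee holds for symmetric matrices, such as graphs, when the benchmark is the log loss of a symmetric $K$-block model on the pairs $i<j$. Mix each block distribution with the uniform distribution, giving the latter weight $1/n$. The log loss on the full matrix is then at most twice the benchmark plus $O(n\log(n|D|))$. It suffices to send the records, the diagonal, and whichever triangle is cheaper under $q$.

## 6. A Matching Lower Bound

**Planted clique conjecture.** *For every $\delta\in(0,1/2)$, no randomized polynomial time test distinguishes, with error probabilities tending to zero, between $G(\nu,1/2)$ and the same graph with a clique planted on $\lceil\nu^{1/2-\delta}\rceil$ random vertices.*

**Theorem 6.1.** *Assume the planted clique conjecture. Fix $\alpha\in(0,1/2)$ and $\epsilon>0$, and let $K=\lceil n^\alpha\rceil$. No code with a polynomial time encoder satisfies*

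$$|C(M)|\le\mathrm{Ent}_{K,K}(M)+Kn^{1-\epsilon}$$

*for all large $n$ and all $M\in\{\pm1\}^{n\times n}$.*

The plan is to hide about $K$ sparse rank-one signals in noise, each worth almost $n$ bits to a bi-clustering. Their combined effect on the spectrum is detectable, so we cannot compare this matrix with pure noise. We compare it with a matrix containing mostly dense signals, which are nearly useless for compression.

### 6.1. The Construction

Assume $\epsilon\le1/2$. Fix $\delta=\epsilon/5$, $d=\lceil7/\delta\rceil$ and $\eta=10^{-4}$, and a power of two $J\ge2^d/\eta$. Given $\nu$, let $n$ be the power of two in $(\nu/4,\nu/2]$, and set

$$k_0=\big\lfloor\lceil\nu^{1/2-\delta}\rceil/8\big\rfloor,\quad\theta=\frac1{\ln\nu},\quad\beta=n^{-\delta},\quad\lambda=\frac{\beta\theta k_0}2,\quad t=\lfloor K/1000\rfloor.$$

Throughout, $\nu$ is large and implicit constants depend on $\alpha$ and $\epsilon$. We have $n^{1-4\delta-o(1)}\le\lambda^2\le n^{1-4\delta}$. Choose $k\in(n/(2K),n/K]$ such that $k/k_0$ is a power of two.

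We use two kinds of random unit vectors in $\mathbb R^n$.

* A *flat* vector of width $k'$ is uniform among vectors with exactly $k'$ nonzero entries, each equal to $\pm1/\sqrt{k'}$.
* A *spread* vector of width $k'=k_0h$, where $h$ is a power of two, is $\Sigma O_h\mathbf 1_S/\sqrt{k_0}$. Here $S$ is a uniform $k_0$-subset of $[n]$ and $\Sigma$ is a uniform signed permutation matrix. The orthogonal matrix $O_h$ is block diagonal, with normalized Hadamard blocks of order $h$.

A *spike* is $\lambda uv^\top$, with $u,v$ independent and of the same kind and width. Let $Z_*$ be the spread spike of width $k$. For $1\le j\le d$, let $Z_j$ be the spread spike of width $k/(J2^j)$. Let $Z_0$ be the flat spike of width $n$.

Let $W$ be an $n\times n$ standard Gaussian matrix, and let $\mathcal L_i$ be the likelihood ratio of $W+Z_i$ with respect to $W$. Norms and inner products of functions are taken in Gaussian $L^2$, and superscripts denote Hermite components. Norms of tensors are Euclidean. We use three standard facts.

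* **(F1)** For a bounded random signal $Z$, the degree-$l$ component of the likelihood ratio is the image of $\mathbb E Z^{\otimes l}/\sqrt{l!}$ under a fixed linear isometry (see Kunisky et al., 2019).
* **(F2)** A polynomial $f$ of degree at most $d$ satisfies $\|f\|_4\le3^{d/2}\|f\|_2$ (see O'Donnell, 2014).
* **(F3)** If $\xi,\xi'$ are $\frac12$-correlated standard Gaussian vectors and $f,g$ take values in $[0,1]$, then $\mathbb E f(\xi)g(\xi')\ge(\mathbb Ef)^2(\mathbb Eg)^2$. This follows from reverse hypercontractivity with both exponents equal to $1/2$ (Borell, 1982; see O'Donnell, 2014).

### 6.2. Analysis

**Lemma 6.2.** *The following hold.*

* *(a) $\|\mathcal L_i^{\le2d}\|=O(1)$ for $i\in\{*,1,\dots,d\}$.*
* *(b) There are efficiently computable $c_0,\dots,c_d$ with $\sum_jc_j=1$ and $\sum_{j\ge1}|c_j|\le\eta$, such that $\|\mathcal L_*^{\le d}-\sum_jc_j\mathcal L_j^{\le d}\|=O(n^{-1/2}\log^2n)$.*
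* *(c) $\|\mathcal L_0^{>d}\|\le1/n$.*

*Proof.* For a probability vector $w$ on $[n]$, let $u_w$ be a uniform signed permutation of $(\sqrt{w_i})_i$. Its odd moment tensors vanish. An entry of $\mathbb Eu_w^{\otimes2p}$ vanishes unless its $s$ distinct indices have even multiplicities $2e_1,\dots,2e_s$. In that case it equals $m_e(w)/(n)_s$, where $(n)_s$ is the falling factorial and

$$m_e(w)=\sum_{i_1,\dots,i_s\text{ distinct}}w_{i_1}^{e_1}\cdots w_{i_s}^{e_s}.$$

This sum is the probability that $p$ independent draws from $w$ have a prescribed pattern of equalities.

Suppose $w,w'$ have entries at most $b\le n^{-1/2}$, and $\|w-w'\|_1\le\zeta$. Then $m_e(w)\le b^{p-s}$. Replacing one factor at a time gives $|m_e(w)-m_e(w')|\le p\zeta b^{p-s}$. For $s=p$ this improves to $O(\zeta b)$, since the probabilities of all patterns sum to one. There are $O(n^s)$ tensor entries with $s$ distinct indices. For $p\le d$ we obtain

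$$\|\mathbb Eu_w^{\otimes2p}\|=O(n^{-p/2}),\qquad\|\mathbb Eu_w^{\otimes2p}-\mathbb Eu_{w'}^{\otimes2p}\|=O\big(\zeta b\sqrt n\cdot n^{-p/2}\big).\tag{4}$$

Consider a spread vector of one of our widths $k'=\Theta(n^{1-\alpha})$, and condition on $S$. Except with probability $n(k'/n)^{\log n}=n^{-\omega(1)}$, every Hadamard block contains at most $\log n$ elements of $S$. We may then take $b=\log^2n/k'\le n^{-1/2}$.

An element that is alone in its block produces $h$ entries $\pm1/\sqrt{k'}$. The expected fraction of elements that are not alone is at most $k'/n$. So the squared entries are within $\ell_1$ distance $\zeta$ of those of a flat vector, with $\mathbb E\zeta\le2k'/n$.

Now $\mathbb EZ^{\otimes l}=\lambda^l\,\mathbb Eu^{\otimes l}\otimes\mathbb Ev^{\otimes l}$ and $\lambda^2\le n$. By (4), for $l\le2d$ this tensor has norm $O(1)$, which proves (a). Also by (4), it is within $O(n^{-1/2}\log^2n)$ of the tensor of the flat spike of the same width.

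For a flat vector, $m_e=(k')_s/(k')^p$. The $l$-th moment tensor of a flat spike is therefore a polynomial of degree at most $l$ in $1/k'$. Interpolate at $x_*=1/k$ from the nodes $x_0=1/n$ and $x_j=J2^j/k$. The coefficients are

$$c_j=\prod_{i\ne j}\frac{x_*-x_i}{x_j-x_i},$$

and they sum to one. For $j\ge1$, the factor with $i=0$ lies in $[0,1/(J2^j)]$, and every other factor has absolute value at most $2$. Hence $\sum_{j\ge1}|c_j|\le2^d/J\le\eta$. Together with (F1), this proves (b).

Finally, let $u,u'$ be independent flat vectors of width $n$. For even $l$ we have $\mathbb E\langle u,u'\rangle^l\le(l-1)!!\,n^{-l/2}$, and odd moments vanish. Thus

$$\|\mathcal L_0^{=l}\|^2=\lambda^{2l}\big(\mathbb E\langle u,u'\rangle^l\big)^2/l!\le(\lambda^2/n)^l\le n^{-4\delta l}.$$

Summing over $l>d$ gives (c). ∎

**Lemma 6.3.** *Let $f_1,\dots,f_t:\mathbb R^{n\times n}\to[0,1]$ be the acceptance probabilities of a uniform family of polynomial time tests. Suppose that for every large $\nu$ there are $s\le t$ and $i\in\{*,1,\dots,d\}$ with $|\langle f_s^{>d},\mathcal L_i\rangle|\ge n^{-1/2}$. Then the planted clique conjecture is false.*

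*Proof.* *Step 1: a test with few false positives.* For $f=f_s$, define

$$g(y)=\mathbb E\,f^{>d}\big(\beta y+\sqrt{1-\beta^2}\,W'\big),$$

where $W'$ is a fresh Gaussian matrix. This noise operator multiplies degree $l$ by $\beta^l$, so $\mathbb Eg(W)^2\le\beta^{2(d+1)}\le n^{-14}$. This holds for every $s$.

For the pair $(s,i)$ in the hypothesis, $\mathbb Eg(W+Z_i/\beta)=\langle f^{>d},\mathcal L_i\rangle$. By Jensen's inequality, (F2) and Lemma 6.2(a),

$$\mathbb Eg(W+Z_i/\beta)^2\le2+2\big\langle(f^{\le d})^2,\mathcal L_i^{\le2d}\big\rangle=O(1).$$

By Cauchy–Schwarz, $|g(W+Z_i/\beta)|\ge1/(2\sqrt n)$ with probability $\Omega(1/n)$.

The $n^{O(d)}$ Hermite coefficients of $f^{\le d}$ can be estimated by sampling, as can the noisy average of $f$. For inputs with entries bounded by $n$, we can thus estimate $g$ within $1/n$ in polynomial time, with failure probability $n^{-20}$. Larger entries have negligible probability.

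Accept if the estimate has absolute value at least $1/(3\sqrt n)$. This test accepts $W$ with probability at most $n^{-12}$, and accepts $W+Z_i/\beta$ with probability $\Omega(1/n)$.

*Step 2: Gaussian clique instances.* Suppose the pairs of $\nu$ vertices carry independent Gaussians of variance one. Their means are all zero in the null case. In the planted case they are $\theta/2$ inside the clique and zero elsewhere.

Randomly order the vertices, and take the first $n$ as rows and the next $n$ as columns. Choose $n_1,n_2\in[n]$ uniformly, and replace all entries outside the leading $n_1\times n_2$ submatrix by fresh noise. Then permute the rows and the columns independently.

With probability $1-o(1)$, each side initially has at least $k_0$ clique vertices. With probability $\Omega(n^{-2})$, exactly $k_0$ survive on each side. Conditioned on this, the matrix is $W+(\theta/2)\mathbf 1_S\mathbf 1_T^\top$, with $S,T$ independent and uniform.

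Guess $(s,i)$ uniformly, and apply independent transformations $\Sigma O_h$ of the appropriate width on the two sides. The result has the law of $W+Z_i/\beta$. In the null case it has the law of $W$. Now apply Step 1. The combined test accepts with probability at most $n^{-12}$ in the null case. It accepts with probability $\Omega(n^{-3}/t)\ge n^{-4}$ in the planted case, for every position of the clique.

*Step 3: amplification.* Given a graph, replace each edge by a sample of $N(\theta,1)$. Replace each non-edge, using rejection sampling, by a sample with density proportional to $(2\gamma_0-\gamma_\theta)_+$. Here $\gamma_a$ is the density of $N(a,1)$. The negative part of $2\gamma_0-\gamma_\theta$ lies beyond $(\ln2)/\theta$ and has mass $\nu^{-\omega(1)}$. Up to total variation $o(1)$, we obtain a vector $Y$ that is standard Gaussian noise $\xi$, plus $\theta$ inside the clique if there is one.

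Run Step 2 on $Y/2+(\sqrt3/2)\xi'$ for $n^{10}$ independent standard Gaussian vectors $\xi'$, and accept if any run accepts. The null acceptance probability is at most $n^{-2}$.

In the planted case, fix the clique. Let $a(\xi)$ be the conditional acceptance probability of one run, and let $p=\Pr[a(\xi)\le n^{-9}]$. By (F3),

$$pn^{-9}\ge\mathbb E\big[\mathbf 1_{a(\xi)\le n^{-9}}\,a(\xi)\big]\ge p^2n^{-8}.$$

So $p\le1/n$, and some run accepts with probability at least $1-1/n-e^{-n}$. ∎

We now split the signed combination in Lemma 6.2(b) into two mixtures. Let $\kappa=1+\sum_{c_j<0}|c_j|=\sum_{c_j>0}c_j$.

* The mixture $\pi$ gives weight $1/\kappa$ to $Z_*$, and weight $|c_j|/\kappa$ to each $Z_j$ with $c_j<0$.
* The mixture $\pi'$ gives weight $c_j/\kappa$ to each $Z_j$ with $c_j>0$.

Since $c_0>0$, the mixture $\pi$ never uses $Z_0$, and it uses $Z_*$ with probability at least $1-\eta$. The mixture $\pi'$ uses $Z_0$ with probability at least $1-\eta$.

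**Lemma 6.4.** *Let $M$ be the entrywise sign of $W$ plus $t$ independent spikes.*

* *(a) If the spikes come from $\pi$, then $\mathrm{Ent}_{K,K}(M)\le n^2-t\lambda^2/64$ with probability at least $0.9$.*
* *(b) If they come from $\pi'$, then for any code, $|C(M)|\le n^2-t\lambda^2/128$ with probability at most $0.1+o(1)$.*

*Proof.* (a) If spike $s$ has type $*$, let $R_s$ be the set of rows where its left vector equals $\pm1/\sqrt k$ and all other left vectors vanish. For other types, let $R_s$ be empty. Define $C_s$ likewise for the columns.

Every vector has a uniformly placed support of size at most $k$. Hence $|R_s|\le k$ and

$$\mathbb E(k-|R_s|)\le k\,(\eta+k/n+tk/n)\le k/200.$$

The same holds for $C_s$. By Markov's inequality, the area $a=\sum_s|R_s||C_s|$ is at least $tk^2/2$ with probability at least $0.98$. Fix spikes for which this holds.

Split each $R_s$ and each $C_s$ by the sign of its vector. Put the remaining rows in one group and the remaining columns in one group. This uses at most $2t+1\le K$ groups on each side.

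On each block inside $R_s\times C_s$, the total signal is a constant $\pm\lambda/k$, and $\lambda/k\le1$. Sum the entries of $M$ over these blocks, each multiplied by the sign of its signal. The sum has mean at least $a\lambda/(2k)$ and variance at most $a$. It is thus at least $a\lambda/(4k)$ with probability $1-o(1)$. Since $\Psi_2(x)\ge x^2/2$, Cauchy–Schwarz gives

$$n^2-\mathrm{Ent}_{K,K}(M)\ge\frac1{2a}\Big(\frac{a\lambda}{4k}\Big)^2\ge\frac{t\lambda^2}{64}.$$

(b) Let $\mathcal E$ be the set of real matrices whose sign matrix has code length at most $n^2-t\lambda^2/128$. By counting, $\Pr[W\in\mathcal E]\le2^{1-t\lambda^2/128}$.

Write the signal as $Y_0+Y_1$, where $Y_0$ collects the spikes of type $0$. The spikes are independent and centered, so $\mathbb E\|Y_1\|_F^2\le\eta t\lambda^2$. With probability at least $0.9$, we have $\|Y_1\|_F^2\le10\eta t\lambda^2$. Fix the types and such a $Y_1$. Cauchy–Schwarz, applied to the likelihood ratio, gives

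$$\Pr[W+Y_1\in\mathcal E]^2\le\Pr[W\in\mathcal E]\,e^{\|Y_1\|_F^2}\le e^{-\Omega(t\lambda^2)}.$$

Write $Y_0=\lambda UV^\top$, where $U,V$ have at most $t$ columns. Since $\mathbb E\|U^\top U-I\|_F^2\le t^2/n=o(1)$, the event $\mathcal G=\{\|U\|^2\le2,\ \|V\|^2\le2\}$ has probability $1-o(1)$. Let $Y_0'=\lambda U'V'^\top$ be an independent copy of $Y_0$. A second application of Cauchy–Schwarz gives

$$\Pr[\mathcal G,\ W+Y_0+Y_1\in\mathcal E]^2\le\Pr[W+Y_1\in\mathcal E]\cdot\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{\langle Y_0,Y_0'\rangle}\big].\tag{5}$$

We have $\langle Y_0,Y_0'\rangle\le\frac{\lambda^2}2\big(\|U^\top U'\|_F^2+\|V^\top V'\|_F^2\big)$. Fix $U,V$ satisfying $\mathcal G$. For a column $u'$ of $U'$ and a standard Gaussian vector $\xi$ of dimension at most $t$,

$$\mathbb E\,e^{\lambda^2\|U^\top u'\|^2/2}=\mathbb E\,e^{\lambda\langle U\xi,u'\rangle}\le\mathbb E\,e^{\lambda^2\|\xi\|^2/n}\le(1-2\lambda^2/n)^{-t/2}\le2^{t/2}.$$

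The columns of $U'$ and $V'$ are independent, so the expectation in (5) is at most $2^{t^2}$. Since $t=o(\lambda^2)$, the right side of (5) tends to zero. ∎

*Proof of Theorem 6.1.* Suppose such a code exists. Membership in the set $\mathcal E$ is then decidable in polynomial time. We have $Kn^{1-\epsilon}=o(t\lambda^2)$. By Lemma 6.4, $W$ plus $t$ spikes lies in $\mathcal E$ with probability at least $0.9$ under $\pi$, and at most $0.1+o(1)$ under $\pi'$.

Let $f_s(y)$ be the probability that $y$, plus $s-1$ spikes from $\pi$ and $t-s$ spikes from $\pi'$, lies in $\mathcal E$. By telescoping, some $s$ satisfies

$$\frac1\kappa\Big\langle f_s,\ \mathcal L_*-\sum_jc_j\mathcal L_j\Big\rangle\ge\frac1{2t}.$$

By Lemma 6.2(b) and (c), the components of degree at most $d$, together with $\mathcal L_0^{>d}$, contribute $O(n^{-1/2}\log^2n)=o(1/t)$. Hence some $i\in\{*,1,\dots,d\}$ satisfies

$$|\langle f_s^{>d},\mathcal L_i\rangle|\ge\frac1{4t}\ge n^{-1/2}.$$

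Lemma 6.3 now contradicts the conjecture.

The reduction was described in real arithmetic, but polynomially many bits suffice. Every number whose sign is taken contains Gaussian noise of constant variance, so rounding changes a sign with negligible probability. The acceptance threshold in Step 1 has inverse polynomial slack. ∎

**Corollary 6.5.** *Assume the planted clique conjecture, and fix $\alpha\in[0,1/2]$. Consider binary $n\times n$ matrices with $K=L=\max(2,\lceil n^\alpha\rceil)$. The infimum of the exponents $c$ for which redundancy $O(n^c)$ is achievable is $1$ for unrestricted codes and $1+\alpha$ for polynomial time codes.*

*Proof.* The $2^n$ matrices with constant rows have $\mathrm{Ent}_{2,2}=0$, so every code has redundancy at least $n$. The upper bounds come from exhaustive search and Theorem 5.1. Theorem 6.1 gives the lower bound for $0<\alpha<1/2$. The case $\alpha=1/2$ follows because redundancy is nondecreasing in $K$. ∎

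## 7. Conclusions

The compression offered by the best bi-clustering can be obtained in polynomial time on every matrix, although the bi-clustering itself is hard to find. The price is about $K$ bits per row and column, up to logarithmic factors. Under the planted clique conjecture, this is optimal up to a factor $n^\epsilon$ for square matrices with at most $\sqrt n$ groups.

Two cases remain open. With more than $\sqrt n$ groups on both sides, our bounds need not match. We also do not treat the version in which an arbitrary set of missing positions is given to the decoder for free.
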